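# Weak-to-Strong Generalization over Long Horizons via Spectral Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of weak-to-strong generalization (W2SG) mostly treat a single prediction. A language model makes $H$ dependent predictions per response, and training it on a flawed teacher can multiply the teacher's error by $H$. We determine how much of this amplification efficient fine-tuning can avoid. The student is an autoregressive softmax model on $d$ frozen features, with logit updates bounded by $L$. Risk is the squared Hellinger distance to the ground truth over whole responses.

We give a polynomial-time student that sees only $n$ sampled responses. Its risk is $O(L\sqrt H)$ times that of the posterior mean teacher, plus $\tilde O(d/n)$. Nothing is assumed about the teacher or the prompt distribution. The method is cross-entropy training in which each response's gradient is clipped in a norm learned from the data.

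We also prove that $L\sqrt H$ is optimal. Unless NP = RP, no efficiently fine-tuned student or ensemble improves it by more than a constant, even with complete knowledge of the teacher. Standard cross-entropy training has factor $\Theta(LH)$. To our knowledge, no polynomial-time method with factor $H^{1-\Omega(1)}$ was known, even for a fixed teacher and binary tokens.

## 1 Introduction

W2SG asks whether a capable model can be trained by a less capable supervisor and end up better than it (Burns et al., 2024). Misfit-based analyses explain the gain by projecting the teacher onto a convex student class (Charikar et al., 2024; Mulgund and Pabbaraju, 2025). Xu et al. (2026) replace the projection with a Bregman bias–variance decomposition. They show that a student gains if it matches the *posterior mean teacher*, which keeps the teacher's bias and discards its variance. They verify this condition in a Gaussian ridge regression example.

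For language generation, discarding the variance is not enough, because training can amplify the bias. A teacher that is wrong on one prompt in $H$ can make a cross-entropy student wrong on most prompts. The relevant guarantee therefore has the form

$$
\text{Error}_{\text{student}}\;\le\;\alpha\cdot\underbrace{\big(\text{Error}_{\text{teacher}}-\text{Variance}\big)}_{\text{error of the posterior mean teacher}}+\;\epsilon , \tag{$\bigstar$}
$$

where $\epsilon$ vanishes with the sample size. W2SG follows when bias makes up less than a $1/\alpha$ share of the teacher's error.

The best efficiently achievable $\alpha$ was unknown even for a fixed teacher. Rohatgi et al. (2025) showed that unlimited computation gives $\alpha=O(1)$, while next-token prediction forces $\alpha=\Omega(H)$. For linear softmax models, their polynomial-time upper bound is essentially linear in $H$ and their computational lower bound is $H^{o(1)}$. This left open whether linear amplification is the price of efficiency.

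We show that it is not, and we find the exact order for fine-tuned students.

| Student | Amplification factor $\alpha$ | Result |
|---|---|---|
| Unlimited computation | $O(1)$ | Proposition 6.1 |
| **Best polynomial-time fine-tuning** | $\Theta(L\sqrt H)$ | **Theorems 4.1 and 5.1** |
| Next-token cross-entropy | $\Theta(LH)$ | Proposition 6.1 |

The middle row is our contribution. For a fixed teacher, the other two rows are essentially due to Rohatgi et al.

**Takeaways.**

- **Linear amplification can be avoided efficiently.** Reweighting whole responses reduces the factor from $LH$ to $L\sqrt H$. It needs no teacher logits or teacher queries, and the statistical term depends only logarithmically on $H$.
- **The square root is a computational limit.** Access to logits, on-policy data and ensembling cannot remove it.
- **The student's risk is controlled by the posterior mean teacher.** This holds for every distribution over teachers, and the student need not know that distribution.

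## 2 Related Work

Beyond misfit-based analyses, W2SG has been established for random feature models (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026) and for logistic regression (Geng et al., 2026). These results concern one prediction per input. Weak-to-strong distillation of generative models is studied empirically by Feng et al. (2026) and Yu et al. (2026).

Foster et al. (2024) show that log-loss imitation has horizon-free Hellinger error when the demonstrator lies in the model class. The closest work to ours is Rohatgi et al. (2025), which treats the misspecified case. We adopt their model class and risk.

Our algorithm builds on robust gradient estimation by spectral methods (Diakonikolas et al., 2019; Prasad et al., 2020). Comparing the covariance of a batch with what independent samples would produce is an idea from learning with untrusted batches (Qiao and Valiant, 2018; Jain and Orlitsky, 2020). In our setting the features are generated adaptively and have no moment or conditioning assumptions beyond boundedness. Correct responses can therefore look like outliers, and we clip them instead of removing them.

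The random rounding of a matrix to a vector in our analysis follows Depersin and Lecué (2022). Our lower bound uses Smooth Label Cover and decodes labels from large coordinates, as in hardness proofs for halfspaces (Feldman et al., 2012).

## 3 Preliminaries

**Notations.** We write $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. $P_n$ denotes the average over the training set.

**W2SG Problem Setup.** A prompt $x$ is drawn from an unknown distribution $\mu$. A response is a sequence $y\in\mathcal V^H$ over a finite vocabulary $\mathcal V$. For two conditional distributions of responses, let

$$
\mathsf h^2(p,q)=\mathbb E_{x\sim\mu}\sum_{y\in\mathcal V^H}\Big(\sqrt{p(y|x)}-\sqrt{q(y|x)}\Big)^2\in[0,2].
$$

The student starts from a pre-trained model $p_0>0$ and a frozen feature map $\varphi$ with values in $\mathbb R^d$. With $s_t=(x,y_{<t})$, its class is

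$$
p_\theta(y|x)=\prod_{t=1}^H p_\theta(y_t|s_t),\qquad p_\theta(a|s)\propto p_0(a|s)\,e^{\langle\theta,\varphi(s,a)\rangle},\qquad\theta\in\Theta .
$$

The set $\Theta$ is closed and convex. For some $B,L\ge1$ and all $\theta\in\Theta$, $s$ and $a$,

$$
\|\theta\|\le B,\qquad\|\varphi(s,a)\|\le B,\qquad|\langle\theta,\varphi(s,a)\rangle|\le L .
$$

The ground truth is $g=p_{\theta^*}$ for an unknown $\theta^*\in\Theta$. Remark 4.3 removes this assumption. Running times count real arithmetic operations, evaluations of $p_0$ and $\varphi$, and Euclidean projections $\Pi_\Theta$ onto $\Theta$.

The teacher $q_W$ is an arbitrary conditional distribution indexed by a random variable $W$. This variable may include the teacher's training data and initialization. Given $W$, the training set $S=(z_i)_{i\le n}$ consists of independent pairs $z_i=(x_i,y_i)$ with $x_i\sim\mu$ and $y_i\sim q_W(\cdot|x_i)$. For a student $\hat p$, the expected population risks are

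$$
R_{\rm T}=\mathbb E\,\mathsf h^2(q_W,g),\qquad R_{\rm S}=\mathbb E\,\mathsf h^2(\hat p,g).
$$

W2SG means $R_{\rm S}<R_{\rm T}$. Throughout, $\epsilon_n=d\log(2nHB)/n$.

**Bregman Bias–Variance Decomposition.** The *posterior mean teacher* is $\bar q=\mathbb E[q_W\mid S]$. Xu et al. condition on the student's parameters, whereas we condition on its whole training set.

The generator $\phi(t)=-2\sqrt t$ has Bregman divergence $D_\phi(a,b)=(\sqrt a-\sqrt b)^2/\sqrt b$. Thus $(\sqrt q-\sqrt g)^2=\sqrt g\,D_\phi(q,g)$. Applying the decomposition of Pfau (2013) conditionally on $S$, with $0/0=0$, gives

$$
R_{\rm T}=\underbrace{\mathbb E\,\mathsf h^2(\bar q,g)}_{\rm Bias}+\underbrace{\mathbb E\sum_y\sqrt{g(y|x)}\;D_\phi\big(q_W(y|x),\bar q(y|x)\big)}_{\rm Var}.
$$

**Previous Result on Error Amplification.** For a deterministic teacher, ${\rm Bias}=R_{\rm T}$, and $(\bigstar)$ is misspecified density estimation. For autoregressive linear models, Rohatgi et al. (2025) obtain a factor $\tilde O(H)$ in polynomial time. For binary tokens, they improve on this with subexponential computation. Under a hardness assumption for noisy parity, they rule out the factor $e^{(\log H)^{1-\Omega(1)}}$ for all efficient learners. Our proofs do not use these results.

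## 4 W2SG through Spectral Clipping

Fix $\theta$ and an example $z=(x,y)$. The cross-entropy gradient of token $t$ is

$$
\xi_t=\mathbb E_{a\sim p_\theta(\cdot|s_t)}\varphi(s_t,a)-\varphi(s_t,y_t).
$$

Define the response gradient and the token-level second moment by

$$
G=\sum_{t=1}^H\xi_t,\qquad A=\sum_{t=1}^H\Big(\xi_t\xi_t^\top+\operatorname{Cov}_{a\sim p_\theta(\cdot|s_t)}\varphi(s_t,a)\Big).
$$

If $y$ is drawn from $p_\theta$, the $\xi_t$ are martingale differences, so $\mathbb E\,GG^\top=\frac12\mathbb EA$. A flawed response can instead push all $H$ tokens the same way. Along that direction, $GG^\top$ can be of order $H$ times $A$. In high dimension this need not show in the Euclidean norm of $G$, so we learn the norm in which to clip.

**Algorithm 1 (spectral clipping).** Let $\lambda$ be the absolute constant fixed in Appendix A.3, and let $T=\lceil(8nB^2H)^2\rceil$. Start at any $\theta_1\in\Theta$. For $j=1,\dots,T$, do the following.

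1. At $\theta_j$, compute $G$ and $A$ for every example. Set $\Sigma=P_nA+I/(nB^2)$.
2. Find a matrix $M\succeq0$ such that, with $u=G^\top MG$ and $w=(1+u)^{-1/2}$,
$$
P_n\big[w^2GG^\top\big]\preceq2\lambda\Sigma,\qquad\lambda\operatorname{tr}(M\Sigma)\le P_n\frac{u}{1+u}+\frac1n. \tag{1}
$$
3. Set $F=P_n\big[(w+H^{-1/2})\,G\big]$ and $\theta_{j+1}=\Pi_\Theta\big(\theta_j-F/(2H\sqrt T)\big)$.

Output $\hat p=p_{\theta_j}$ for a uniformly random $j\le T$.

Step 2 is a smooth concave maximization (Lemma A.1). The algorithm differs from projected gradient descent on cross-entropy only in assigning one weight to each response.

**Theorem 4.1.** *Algorithm 1 runs in time $\operatorname{poly}(n,d,H,B,|\mathcal V|)$. For every prompt distribution, every distribution over teachers and every $\theta^*\in\Theta$,*

$$
R_{\rm S}\le C\,L\sqrt H\,\big(R_{\rm T}-{\rm Var}\big)+C\,\frac{d\log(2nHB)}{n}.
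$$

The direction $F$ need not be the gradient of any objective. The proof shows instead that $-F$ points toward the ground truth whenever the student's risk is too large.

**Lemma 4.2.** *There are nonnegative functions $b,\Xi$ of the training set, with $\mathbb Eb\le4\,{\rm Bias}$ and $\mathbb E\,\Xi\le9\,{\rm Bias}+C\epsilon_n$, for which the following holds. For every $\theta\in\Theta$ and every $M\succeq0$ satisfying (1) at $\theta$,*

$$
\langle F,\theta-\theta^*\rangle\ge\tfrac18\,\mathsf h^2(p_\theta,g)-C\big(L\sqrt H\,b+\Xi+1/n\big).
$$

Here $b$ is the fraction of examples that are atypical for the ground truth. The square root comes from balancing two costs. Suppose the weights are $w+\beta$. Clipping bounds the pull of the atypical examples in terms of $\Sigma$, but those examples also inflate $\Sigma$. The unclipped part of the gradient offsets this inflation, leaving a cost of order $Lb/\beta$. That part has its own cost, of order $\beta LHb$. The two agree at $\beta=H^{-1/2}$.

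**Remark 4.3 (no realizability).** The algorithm does not depend on $\theta^*$, so Theorem 4.1 holds with any member of the class as the reference. For an arbitrary ground truth $g$, the triangle inequality for $\mathsf h$ gives

$$
R_{\rm S}\le CL\sqrt H\Big({\rm Bias}+\min_{\theta\in\Theta}\mathsf h^2(p_\theta,g)\Big)+C\epsilon_n .
$$

Taking $g$ to be a deterministic teacher $q$ gives the agnostic guarantee studied by Rohatgi et al.:

$$
\mathbb E\,\mathsf h^2(\hat p,q)\le CL\sqrt H\min_{\theta\in\Theta}\mathsf h^2(p_\theta,q)+C\epsilon_n .
$$

**Example 1 (a noisy teacher with systematic failures).** Let $\mu$ be uniform on $N$ prompts. On a fixed fraction $\eta$ of them, the teacher is arbitrary but deterministic. Elsewhere, its next-token distribution is drawn independently at each prefix, with mean $g(\cdot|s)$ and

$$\mathbb E\sum_a\sqrt{q_W(a|s)\,g(a|s)}\le1-\sigma .$$

Then $R_{\rm T}\ge2(1-\eta)(1-e^{-\sigma H})$. The posterior mean teacher equals $g$ on every unseen prompt outside the failure set, so ${\rm Bias}\le2\eta+2n/N$.

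Take $\eta=H^{-3/4}$, $N\ge nH$ and $\sigma>0$ fixed. As $H$ grows, the teacher's risk tends to the maximum value $2$, while the student's is $O(LH^{-1/4}+\epsilon_n)$.

## 5 The Limit of Efficient Fine-Tuning

An *ensemble* is an explicitly listed finite mixture of models $p_{\theta}$. Its parameters may be arbitrary vectors in $\mathbb R^d$, including vectors outside $\Theta$. A single fine-tuned model is a special case.

**Theorem 5.1.** *There are absolute constants $c,C,H_0$ with the following property. Fix integers $L\ge1$ and $H\ge H_0$, and assume ${\rm NP}\ne{\rm RP}$. Consider any randomized polynomial-time algorithm that receives complete descriptions of $\mu$, $\varphi$, $\Theta$ and the teacher, and outputs an ensemble. Then there are infinitely many instances on which*

$$
R_{\rm T}\le\frac{C}{L\sqrt H}\qquad\text{and}\qquad R_{\rm S}\ge c .
$$

*These instances have binary tokens, a deterministic teacher, $B=L\sqrt d$, and descriptions of length $\operatorname{poly}(d)$.*

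Suppose an efficient ensemble student satisfies $(\bigstar)$, with $\alpha$ independent of $d$ and $B$, and with a remainder that polynomially many samples make small. Theorem 5.1 then forces $\alpha=\Omega(L\sqrt H)$. Thus Theorem 4.1 is optimal in both $L$ and $H$.

The algorithm in Theorem 5.1 knows the teacher completely. The lower bound therefore covers soft labels, on-policy distillation and reverse cross-entropy.

## 6 From Amplification to Thresholds for W2SG

The next proposition places the two baselines in our setting. Part (i) is the $\rho$-estimation argument of Baraud et al. (2017), with the clipped likelihood ratio of Huber (1965). Parts (ii) and (iii) parallel Rohatgi et al. (2025).

**Proposition 6.1.**

*(i) With unlimited computation, some student attains $R_{\rm S}\le C\,{\rm Bias}+C\epsilon_n$.*

*(ii) The minimizer over $\Theta$ of the empirical next-token cross-entropy satisfies $R_{\rm S}\le CLH\,{\rm Bias}+C\epsilon_n$.*

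*(iii) For all $L\ge1$ and $H\ge4$, there is an instance with $d=1$, a deterministic teacher and $R_{\rm T}\le4/(LH)$, on which this minimizer has $R_{\rm S}\ge c$ for all large $n$.*

These results determine how large the *bias share* $\varrho={\rm Bias}/R_{\rm T}$ can be before W2SG may fail.

**Corollary 6.2.** *Let $L\ge1$ and $H\ge H_0$ be integers.*

*(i) If $\varrho\le c/(L\sqrt H)$ and $\epsilon_n\le cR_{\rm T}$, then Algorithm 1 has $R_{\rm S}\le R_{\rm T}/2$.*

*(ii) Assume ${\rm NP}\ne{\rm RP}$. For every polynomial-time ensemble student trained on polynomially many teacher samples, there are instances with $\varrho\le C/(L\sqrt H)$ and $R_{\rm S}>R_{\rm T}\ge c$.*

*(iii) For the cross-entropy student and all large $n$, there are instances with $\varrho\le C/(LH)$ and $R_{\rm S}>R_{\rm T}\ge c$.*

For bias shares between the orders $1/(LH)$ and $1/(L\sqrt H)$, standard training can thus produce a student worse than its teacher. Given enough samples, spectral clipping at least halves the teacher's risk throughout that range.

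## 7 Conclusion and Limitations

Efficient fine-tuning of a linear softmax student amplifies the bias of a weak teacher by $\Theta(L\sqrt H)$ in the worst case. Reweighting the responses in cross-entropy training attains this factor.

Theorem 5.1 covers ensembles over the given features, in dimension large relative to $H$. For algorithms that may output any efficient sampler, we narrow the gap but do not close it. There the optimal factor lies between the subpolynomial bound of Rohatgi et al. and $L\sqrt H$. The upper bound requires frozen features. We have not optimized the constants or the running time, and we report no experiments.

## References

- Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*.
- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*.
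- Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*.
- Burns, C., et al. (2024). Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. *ICML*.
- Charikar, M., Pabbaraju, C., and Shiragur, K. (2024). Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
- Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J., and Stewart, A. (2019). Sever: A robust meta-algorithm for stochastic optimization. *ICML*.
- Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. (2012). Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*.
- Feng, S., et al. (2026). Weak-to-strong generalization via direct on-policy distillation. arXiv:2607.05394.
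- Foster, D., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Geng, S., Hansen, D., and Li, J. (2026). Weak-to-strong generalization is nearly inevitable (in linear models). arXiv:2605.05742.
- Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*.
- Huber, P. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*.
- Jain, A. and Orlitsky, A. (2020). Optimal robust learning of discrete distributions from batches. *ICML*.
- Medvedev, M., Lyu, K., Yu, D., Arora, S., Li, Z., and Srebro, N. (2025). Weak-to-strong generalization even in random feature networks, provably. *ICML*.
- Mulgund, A. and Pabbaraju, C. (2025). Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105.
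- Oliveira, D. and Paquette, E. (2026). Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- Pfau, D. (2013). A generalized bias-variance decomposition for Bregman divergences. Manuscript.
- Prasad, A., Suggala, A., Balakrishnan, S., and Ravikumar, P. (2020). Robust estimation via robust gradient estimation. *JRSS B*.
- Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. *ITCS*.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. (2025). Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. *COLT*.
- Wu, D., Chen, L., Misiakiewicz, T., and Mondelli, M. (2026). Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691.
- Xu, G., Yao, W., Wang, Z., and Liu, Y. (2026). Weak-to-strong generalization via Bregman bias–variance decomposition. *ICML*; arXiv:2505.24313.
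- Yu, F., Xu, W., Xu, M., Zhou, T., and Lin, Z. (2026). Weak-to-strong on-policy distillation. arXiv:2607.26246.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Appendix

For a model $p$, the symbol $\mathbb E_p$ denotes expectation over $x\sim\mu$ and $y\sim p(\cdot|x)$. Since $p\le2g+2(\sqrt p-\sqrt g)^2$, every $[0,1]$-valued function $f$ satisfies

$$
\mathbb E_pf\le2\,\mathbb E_gf+2\,\mathsf h^2(p,g). \tag{2}
$$

## A Omitted Proofs in Section 4

### A.1 Computing the clipping matrix

**Lemma A.1.** *For fixed $\lambda\ge2$, a matrix $M\succeq0$ satisfying (1) can be found in polynomial time. Every such matrix has $\operatorname{tr}M\le nB^2$.*

*Proof.* The second condition in (1), together with $\Sigma\succeq I/(nB^2)$, gives $\lambda\operatorname{tr}M/(nB^2)\le2$. This proves the trace bound.

On the positive semidefinite cone, consider

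$$
\Gamma(M)=P_n\log(1+G^\top MG)-\lambda\operatorname{tr}(M\Sigma),\qquad\nabla\Gamma(M)=P_n[w^2GG^\top]-\lambda\Sigma .
$$

This function is concave and tends to $-\infty$ at infinity. Since $\|G\|\le2BH$, its gradient is $\Lambda$-Lipschitz in Frobenius norm, with $\Lambda=(2BH)^4$. A maximizer has $\langle\nabla\Gamma(M),M\rangle=0$, and hence trace at most $nB^2$. Projected gradient ascent from $0$ therefore finds a $\tau$-optimal $M$ in $O(\Lambda n^2B^4/\tau)$ steps. Let $\tau\le1/4$.

For a unit vector $v$ and $s>0$,

$$\tau\ge\Gamma(M+svv^\top)-\Gamma(M)\ge s\,v^\top\nabla\Gamma(M)v-\Lambda s^2/2 .$$

Thus $\nabla\Gamma(M)\preceq\sqrt{2\Lambda\tau}\,I$.

On $[0,\frac12]$, the function $s\mapsto\Gamma((1-s)M)$ has second derivative at least $-4$. Taking $s=\sqrt\tau$ gives

$$\lambda\operatorname{tr}(M\Sigma)-P_n\frac u{1+u}=-\langle\nabla\Gamma(M),M\rangle\le3\sqrt\tau .$$

Both conditions in (1) follow with $\tau=1/(9\Lambda n^2B^4)$. ∎

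### A.2 Three exponential inequalities

For $\theta\in\Theta$ and $v\in\mathbb R^d$, write $p=p_\theta$, $\Delta=\theta-\theta^*$ and $\mathcal E=\mathsf h^2(p,g)$. Define the following functions of an example:

$$
Z=\log\frac{g(y|x)}{p(y|x)},\qquad m=\max(1,Z),
$$

$$
U=\langle G,\Delta\rangle,\qquad D=\Delta^\top A\Delta,\qquad V=\langle G,v\rangle,\qquad Q=v^\top Av .
$$

**Lemma A.2.** *We have $Z\le U$, $\;|Z|,|U|\le4LH$, and $D\le20L^2H$. There is an absolute constant $C_0\ge1$ such that, for every $K\ge1$, each of the functions*

$$
f_1=\frac{\mathcal E}8-\frac{Z\wedge2}2,\qquad f_2=\frac D{48L}-\frac U2,\qquad f_3=\frac{1\wedge(V^2/m^2)}{4C_0}-\big(1\wedge K^2Q\big)-\frac{\mathcal E}{2K^2}
$$

*satisfies $\mathbb E_ge^f\le1$.*

*Proof.* **The function $f_1$.** Let $\zeta=e^{-Z/2}$. Then $\mathbb E_g\zeta^2=1$ and $\mathbb E_g(1-\zeta)^2=\mathcal E$. Pointwise,

$$
e^{-(Z\wedge2)/2}=\max(\zeta,1/e)\le\frac{1+\zeta^2}2-\frac{(1-\zeta)^2}8 .
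$$

Indeed, the right side is always at least $\zeta$, and it is at least $3/8>1/e$ when $\zeta\le1$. Hence $\mathbb E_ge^{f_1}\le e^{\mathcal E/8}(1-\mathcal E/8)\le1$.

**The function $f_2$.** Fix a prefix $s_t$, and set

$$r(a)=\log\frac{g(a|s_t)}{p(a|s_t)},\qquad\kappa=-\mathbb E_{a\sim p(\cdot|s_t)}\,r(a).$$

The function $r$ equals $-\langle\Delta,\varphi(s_t,\cdot)\rangle$ plus a normalizing constant, and both terms are at most $2L$ in absolute value. Also, $\kappa$ is a KL divergence. Therefore $|r|\le4L$, $\;0\le\kappa\le4L$, and

$$\langle\xi_t,\Delta\rangle=r(y_t)+\kappa .$$

This quantity has absolute value at most $4L$, and its variance under $p(\cdot|s_t)$ is at most $4L^2$. Summing over $t$ gives the stated bounds on $Z$, $U$ and $D$.

The inequality $e^r-1-r\ge r^2/(2+|r|)$ gives $\mathbb E_{a\sim p(\cdot|s_t)}r(a)^2\le6L\kappa$. With $r=r(y_t)$, the $t$-th term of $D$ is thus at most

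$$(r+\kappa)^2+6L\kappa\le2r^2+14L\kappa .$$

Using $\log\cosh s\ge s^2/(2+2|s|)$, the $t$-th term of $f_2$ is at most

$$
\frac{r^2}{24L}-\frac r2\le\log\cosh\frac r2-\frac r2=\log\frac{1+e^{-r}}2 .
$$

Under $g(\cdot|s_t)$, the variable $(1+e^{-r})/2$ has mean one. Iterated conditioning gives $\mathbb E_ge^{f_2}\le1$.

**The function $f_3$.** Under $p$, the variables $\langle\xi_t,v\rangle$ are martingale differences. The variable $Q$ is the sum of their squares and their conditional variances. As in Bercu and Touati (2008), the inequality $e^{s-s^2/2}\le1+s+s^2/2$ gives $\mathbb E_pe^{\pm V-Q/2}\le1$. By (2),

$$
\mathbb E_p\big[(\cosh V-1)e^{-Q/2}\big]\le\mathbb E_p\big[1-e^{-Q/2}\big]\le2\,\mathbb E_g[1\wedge Q]+2\mathcal E. \tag{3}
$$

We also have the pointwise bound

$$
V^2/m^2\le Ce^{-Z}(\cosh V-1)+4\cdot\mathbf 1\{Z>1\}. \tag{4}
$$

If $Z\le1+|V|/2$, it follows from $V^2e^{|V|/2}\le C(\cosh V-1)$. Otherwise $Z>1$ and $|V|\le2m$.

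Now $\Pr_g(Z>1)\le\mathcal E/(1-e^{-1/2})^2$, and $\mathbb E_g[e^{-Z}\,\cdot\,]=\mathbb E_p[\,\cdot\,]$. Hence (3) and (4) give

$$
\mathbb E_g\big[(V^2/m^2)\,\mathbf 1\{Q\le1\}\big]\le C\big(\mathbb E_g[1\wedge Q]+\mathcal E\big).
$$

Apply this with $Kv$ in place of $v$, and divide by $K^2$. The remaining event $\{K^2Q>1\}$ has probability at most $\mathbb E_g[1\wedge K^2Q]$. So, for an absolute $C_0\ge1$,

$$
\mathbb E_g\big[1\wedge(V^2/m^2)\big]\le C_0\,\mathbb E_g[1\wedge K^2Q]+C_0\,\mathcal E/K^2 .
$$

Finally, $e^{s-s'}\le1+2s-s'/2$ for $s,s'\in[0,1]$. Therefore

$$\mathbb E_ge^{f_3}\le e^{-\mathcal E/(2K^2)}\Big(1+\frac{\mathcal E}{2K^2}\Big)\le1. \qquad ∎$$

### A.3 From the ground truth to the teacher

Fix the absolute constants

$$C_1=96C_0,\qquad K^2=4000\,C_1,\qquad\lambda=4000\,C_1K^2 .$$

Let $q_i=\mathbb E[q_W\mid z_1,\dots,z_{i-1}]$. Given the earlier examples, $x_i\sim\mu$ and $y_i\sim q_i(\cdot|x_i)$. Call example $i$ *typical* if $q_i(y_i|x_i)\le4g(y_i|x_i)$, and let $J_i$ be the indicator of this event. Define

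$$
b=\frac1n\sum_i(1-J_i),\qquad P_n^\circ f=\frac1n\sum_iJ_if(z_i),\qquad\Xi=\sup_fP_n^\circ f .
$$

The supremum runs over $f=0$ and all the functions $f_1,f_2,f_3$ with $\theta\in\Theta$ and $\|v\|^2\le nB^2$. These objects appear only in the analysis.

**Lemma A.3.** *$\mathbb Eb\le4\,{\rm Bias}$ and $\mathbb E\,\Xi\le9\,{\rm Bias}+C\epsilon_n$.*

*Proof.* Let $\eta_i=\mathsf h^2(q_i,g)$. Since $q_i$ is a conditional expectation of $\bar q$ and $\mathsf h^2(\cdot,g)$ is convex, $\mathbb E\eta_i\le{\rm Bias}$.

Where $q_i>4g$, we have

$$q_i\le4(\sqrt{q_i}-\sqrt g)^2\qquad\text{and}\qquad g\le(\sqrt{q_i}-\sqrt g)^2. \tag{5}$$

The first inequality gives the bound on $\mathbb Eb$.

Now let $f$ satisfy $\mathbb E_ge^f\le1$, and put $\zeta=e^{f/2}$. Where $q_i\le4g$, Young's inequality gives

$$
q_i(\zeta-1)\le\frac g2(\zeta^2-1)+\frac{(q_i-g)^2}{2g}\le\frac g2(\zeta^2-1)+\frac92(\sqrt{q_i}-\sqrt g)^2 .
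$$

Integrate over this region. Since $\mathbb E_g\zeta^2\le1$, the first term contributes at most $\frac12\Pr_g(q_i>4g)$. Using the second inequality in (5), we obtain

$$\mathbb E\big[e^{J_if(z_i)/2}\mid z_1,\dots,z_{i-1}\big]\le1+\tfrac92\eta_i .$$

Hence $\exp\sum_i\big(J_if(z_i)/2-\frac92\eta_i\big)$ has expectation at most one. For a finite family $\mathcal N$ of such functions, bound the maximum of these exponentials by their sum and apply Jensen's inequality. This gives

$$
\mathbb E\max_{f\in\mathcal N}P_n^\circ f\le9\,{\rm Bias}+\frac{2\log|\mathcal N|}n .
$$

The quantities $Z,G,A,\mathcal E$ and their derivatives in $\theta$ are bounded by a fixed polynomial in $H$ and $B$, uniformly over examples. Since $m\ge1$, the functions $f_1,f_2,f_3$ are $\operatorname{poly}(n,H,B)$-Lipschitz in $(\theta,v)$ on the index set. A deterministic net with $\log|\mathcal N|\le Cd\log(2nHB)$ therefore approximates all of them uniformly within $1/n$. ∎

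### A.4 Proof of Lemma 4.2

Take $b$ and $\Xi$ from Lemma A.3. The rest of the argument is deterministic. We have

$$\langle F,\Delta\rangle=P_n[wU]+H^{-1/2}P_nU .$$

Since $\mathcal E\le2$, the inequality $P_n^\circ f_1\le\Xi$ gives

$$
P_n^\circ[Z\wedge2]\ge\mathcal E/4-b-2\Xi. \tag{6}
$$

Every example satisfies $U-D/(24L)\ge-5LH$. So $P_n^\circ f_2\le\Xi$ gives

$$
P_nU\ge\frac{P_nD}{24L}-5LHb-2\Xi. \tag{7}
$$

**Step 1: clipping costs little on typical examples.** Put

$$N=P_n^\circ\big[1\wedge(u/m^2)\big],\qquad\omega=P_n^\circ\mathbf 1\{Z\ge3\}.$$

Write $M=\sum_l\sigma_le_le_l^\top$ in an orthonormal eigenbasis. Let $v=\sum_l\pm\sqrt{\sigma_l}\,e_l$ with independent uniform signs. Then $\|v\|^2=\operatorname{tr}M\le nB^2$ and $\mathbb E_v\,vv^\top=M$.

For each example, $\mathbb E_vV^2=u$ and $\mathbb E_vV^4\le3u^2$. The Paley–Zygmund inequality gives $\Pr_v(V^2\ge u/2)\ge1/12$. Hence

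$$1\wedge(u/m^2)\le24\,\mathbb E_v\big[1\wedge(V^2/m^2)\big].$$

Average $P_n^\circ f_3\le\Xi$ over $v$, using $P_n^\circ Q\le v^\top\Sigma v$. This yields

$$
N\le C_1\big(K^2\operatorname{tr}(M\Sigma)+\mathcal E/K^2+\Xi\big).
$$

When $Z<3$, we have $u/(1+u)\le9\,(1\wedge(u/m^2))$. The second condition in (1) therefore gives

$$\lambda\operatorname{tr}(M\Sigma)\le9N+\omega+b+1/n .$$

Substitute this and the values of $K$ and $\lambda$, and move the term $9N/4000$ to the left. We obtain

$$
N\le\frac{\mathcal E+\omega+b+1/n}{2000}+2C_1\Xi. \tag{8}
$$

**Step 2: typical examples pull toward the ground truth.** We claim that, pointwise,

$$
(Z\wedge3)-wZ\le216\,\big(1\wedge(u/m^2)\big). \tag{9}
$$

- If $Z\le0$, the left side is nonpositive.
- If $0<Z\le6$, it is at most $(1-w)Z\le6\,(1\wedge u)$, and $m^2\le36$.
- If $Z>6$, it is at most $3$. It is positive only when $1+u>Z^2/9$, which forces $u/m^2\ge1/12$.

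Now $U\ge Z$ and $Z\wedge3\ge(Z\wedge2)+\mathbf 1\{Z\ge3\}$. Since $216/2000<1/8$, inequalities (6), (8) and (9) give

$$
P_n^\circ[wU]\ge\mathcal E/4-b-2\Xi+\omega-216N\ge\mathcal E/8-C(b+\Xi+1/n). \tag{10}
$$

**Step 3: atypical examples have limited pull.** We have $\Delta^\top\Sigma\Delta\le P_nD+4/n$. Cauchy–Schwarz, the first condition in (1) and Young's inequality give

$$
\Big|\frac1n\sum_i(1-J_i)w_iU_i\Big|\le\sqrt{2\lambda b\,(P_nD+4/n)}\le\frac{P_nD+4/n}{24L\sqrt H}+12\lambda L\sqrt H\,b. \tag{11}
$$

Combine (10), (11) and $H^{-1/2}$ times (7). The terms in $P_nD$ cancel, leaving

$$\langle F,\Delta\rangle\ge\mathcal E/8-C\big(L\sqrt H\,b+\Xi+1/n\big). \qquad ∎$$

### A.5 Proof of Theorem 4.1

The running time follows from Lemma A.1. Let $F_j$ be the direction at step $j$, and let $\gamma=1/(2H\sqrt T)$. Then $\|F_j\|\le4BH$. As in Zinkevich (2003), nonexpansiveness of the projection gives

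$$2\gamma\langle F_j,\theta_j-\theta^*\rangle\le\|\theta_j-\theta^*\|^2-\|\theta_{j+1}-\theta^*\|^2+\gamma^2\|F_j\|^2 .$$

Summing over $j$,

$$
\frac1T\sum_{j=1}^T\langle F_j,\theta_j-\theta^*\rangle\le\frac{8B^2H}{\sqrt T}\le\frac1n .
$$

Lemma 4.2 holds simultaneously for all $\theta$ and $M$, so it applies to the data-dependent iterates. Therefore

$$\frac1T\sum_{j=1}^T\mathsf h^2(p_{\theta_j},g)\le C\big(L\sqrt H\,b+\Xi+1/n\big).$$

Take expectations and use ${\rm Bias}=R_{\rm T}-{\rm Var}$. ∎

## B Omitted Proofs in Section 5

### B.1 Smooth Label Cover

An instance consists of a regular graph $(\mathcal U,E)$, label sets $\Omega$ and $\Omega'$, and a map $\pi_{e,v}:\Omega\to\Omega'$ for each edge $e$ and endpoint $v$. A labeling $\sigma:\mathcal U\to\Omega$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\sigma_u)=\pi_{e,v}(\sigma_v)$.

**Theorem B.1** (Guruswami et al., 2016; see also Briët et al., 2017). *For every $\zeta>0$ there is an integer $r$ such that, for every $\gamma>0$, there are fixed finite label sets for which it is NP-hard to distinguish the following cases.*

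- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies less than a $\zeta$ fraction of the edges.*

*The instances have two further properties. Every preimage $\pi_{e,v}^{-1}(j)$ has size at most $r$. For each vertex $v$ and distinct labels $a,a'$, at most a $\gamma$ fraction of the edges $e\ni v$ have $\pi_{e,v}(a)=\pi_{e,v}(a')$.*

### B.2 Proof of Theorem 5.1

**Parameters.** Put

$$k=\Big\lfloor\frac{L\sqrt H}{2\cdot10^5}\Big\rfloor,\qquad\varepsilon=\frac1{100k}.$$

Choose $H_0$ so that $\sqrt{H_0}\ge4\cdot10^9$. Then $k\ge2\cdot10^4$. Apply Theorem B.1 with $\zeta=1/(2k^2)$, and then with $\gamma=1/(100\ell^2)$, where $\ell=k+r^2/\varepsilon^2$.

**Construction.** The parameter has one block $\theta_v\in\mathbb R^\Omega$ for each vertex, and $\Theta$ is the product of the probability simplices. We add unused coordinates, fixed to zero in $\Theta$, so that $d\ge|E|$.

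Let $\mathcal V=\{\pm1\}$, let $p_0$ be uniform, and let $\varphi(s_t,a)=a\,\varphi(x)$. Under $p_\theta$, the tokens are independent with mean $\tanh\langle\theta,\varphi(x)\rangle$. We call $\langle\theta,\varphi(x)\rangle$ the *score* of $x$. Each prompt also has a *target*, and the teacher emits independent tokens with mean $\tanh(\text{target})$.

Write $\theta^e_{v,j}=\sum_{a:\,\pi_{e,v}(a)=j}\theta_{v,a}$. A prompt has one of three types, each with probability $1/3$.

| Type | Prompt | Score | Target |
|---|---|---|---|
| Normalization | uniform vertex $v$ | $\sum_a\theta_{v,a}$ | $1$ |
| Consistency | uniform edge $e=\{u,v\}$ and uniform $T\subseteq\Omega'$ | $L\sum_{j\in T}(\theta^e_{u,j}-\theta^e_{v,j})$ | $0$ |
| Sparsity | uniform $v$, and $T\subseteq\Omega$ containing each label independently with probability $1/k$ | $L\sum_{a\in T}\theta_{v,a}$ | $0$ |

On $\Theta$, every score is at most $L$ in absolute value, and we may take $B=L\sqrt d$. The label sets are fixed, so the description has polynomial length.

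Say that $\theta\in\mathbb R^d$ *passes* a prompt if the score is close to the target: within $1/10$ for normalization, and within $L\varepsilon$ for the other types. Call $\theta$ *accurate* if the prompts it fails have probability at most $10^{-3}$. Accuracy can be checked in polynomial time.

**In the YES case, a good ensemble contains an accurate parameter.** Let $\theta^*$ be the indicator vector of a satisfying labeling $\sigma$, and let $g=p_{\theta^*}$. The teacher differs from $g$ only on sparsity prompts with $\sigma_v\in T$. These have probability $1/(3k)$, so

$$R_{\rm T}\le\frac2{3k}\le\frac C{L\sqrt H}.$$

Suppose an ensemble $p$ has $\mathsf h^2(p,g)\le10^{-4}$. Let $\mathcal B$ be the event that the average token differs from $\tanh(\text{target})$ by more than $200/\sqrt H$. Chebyshev's inequality gives $\Pr_g(\mathcal B)\le200^{-2}+1/(3k)$. By (2), $\Pr_p(\mathcal B)\le3\cdot10^{-4}$. Some component $p_\theta$ satisfies the same bound.

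Consider a prompt with $|\tanh(\text{score})-\tanh(\text{target})|>400/\sqrt H$. On it, $\mathcal B$ has probability at least $1/2$ under $p_\theta$, again by Chebyshev. Such prompts therefore have probability at most $6\cdot10^{-4}$.

Since $\tanh'\ge1/5$ on $[-1.1,1.1]$, every other prompt has

$$|\text{score}-\text{target}|\le2000/\sqrt H\le\min(1/10,L\varepsilon).$$

So $\theta$ is accurate.

**In the NO case, no parameter is accurate.** Suppose that $\theta$ is accurate. Call a vertex *good* if it passes normalization and fails its sparsity prompts with probability at most $1/20$. Call an edge *good* if it fails its consistency prompts with probability less than $1/2$. By Markov's inequality, at most a $0.063$ fraction of the vertices and a $0.006$ fraction of the edges are not good.

*Step 1: good edges are consistent in every coordinate.* Fix a good edge and $j\in\Omega'$. Pair up the sets $T$ that differ only in $j$. Some pair passes on both sets, so

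$$
|\theta^e_{u,j}-\theta^e_{v,j}|\le2\varepsilon. \tag{12}
$$

*Step 2: good vertices have few large coordinates.* Fix a good vertex $v$, and let

$$I_v=\{a:|\theta_{v,a}|>2\varepsilon\},\qquad X=\sum_{a\in T}\theta_{v,a}.$$

Let $X'$ be an independent copy of $X$. Then $X-X'=\sum_a\theta_{v,a}\chi_a$, where the $\chi_a\in\{0,\pm1\}$ are independent, symmetric, and nonzero with probability at least $1/k$. Lévy's inequality gives

$$
\Pr\big(\max_a|\theta_{v,a}\chi_a|>2\varepsilon\big)\le2\Pr\big(|X-X'|>2\varepsilon\big)\le1/5 .
$$

It follows that $(1-1/k)^{|I_v|}\ge4/5$. In particular, $|I_v|\le k$.

*Step 3: the small coordinates contribute little.* Let $X_0=\sum_{a\in T\setminus I_v}\theta_{v,a}$. The event $T\cap I_v=\emptyset$ is independent of $X_0$ and has probability at least $4/5$. On this event $X=X_0$, so $\Pr(|X_0|>\varepsilon)\le1/16$.

Let $Y$ be the difference of two independent copies of $X_0$, and put $s^2=\mathbb EY^2$. Then

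$$\Pr(|Y|>2\varepsilon)\le1/8,\qquad\mathbb EY^4\le3s^4+4\varepsilon^2s^2 .$$

If $s^2\ge40\varepsilon^2$, the Paley–Zygmund inequality would give $\Pr(Y^2>s^2/10)\ge0.81/3.1>1/8$, a contradiction. Hence $\operatorname{Var}X_0\le20\varepsilon^2$.

The variable $X_0$ has a median in $[-\varepsilon,\varepsilon]$, and its mean is within one standard deviation of that median. So $|\mathbb EX_0|\le6\varepsilon$. In coordinates, these two bounds give

$$
\sum_{a\notin I_v}\theta_{v,a}^2\le40k\varepsilon^2\le1,\qquad\Big|\sum_{a\notin I_v}\theta_{v,a}\Big|\le6k\varepsilon=0.06 .
$$

By normalization, the coordinates in $I_v$ sum to at least $1/2$. Some $a_v\in I_v$ therefore has $\theta_{v,a_v}\ge1/(2k)=50\varepsilon$. Also, the set $I_v^+=\{a:|\theta_{v,a}|>\varepsilon/r\}$ has size at most $\ell$.

*Step 4: decoding.* For a good vertex $v$, the choice of $\gamma$ makes $\pi_{e,v}$ injective on $I_v^+$ for at least $99\%$ of the edges at $v$. Call an edge *usable* if it is good, both endpoints are good, and injectivity holds at both endpoints. By regularity, the fraction of usable edges is at least $1-0.006-0.126-0.02>1/2$.

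Let $e=\{u,v\}$ be usable, and put $j=\pi_{e,u}(a_u)$. At either endpoint, the preimage of $j$ contains at most one label from the corresponding set $I^+$. The labels outside that set contribute at most $\varepsilon$ in absolute value.

Thus $\theta^e_{u,j}\ge49\varepsilon$, and (12) gives $\theta^e_{v,j}\ge47\varepsilon$. The preimage $\pi_{e,v}^{-1}(j)$ then contains a label with coordinate at least $46\varepsilon$. This label lies in $I_v$.

Label each good vertex independently and uniformly from $I_v$, and label the others arbitrarily. Every usable edge is satisfied with probability at least $1/k^2$. Some labeling therefore satisfies at least a $1/(2k^2)=\zeta$ fraction of the edges, which is impossible in the NO case.

**Conclusion.** Suppose the algorithm had $R_{\rm S}\le5\cdot10^{-5}$ on all but finitely many YES instances. Run it for its polynomial time bound, and accept if some component of its output is accurate. This test never accepts a NO instance. By Markov's inequality, it accepts all but finitely many YES instances with probability at least $1/2$. Hence ${\rm NP}={\rm RP}$. ∎

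## C Omitted Proofs in Section 6

### C.1 Proof of Proposition 6.1

**(i)** Let $\psi(t)=\max(-2,t\wedge2)$. Let $\hat\theta$ minimize over $\Theta$ the function

$$\Phi(\theta)=\max_{\theta'\in\Theta}P_n\,\psi\big(\log(p_{\theta'}/p_\theta)\big).$$

By (6), every $\theta\in\Theta$ satisfies

$$P_n\,\psi\big(\log(g/p_\theta)\big)\ge\mathsf h^2(p_\theta,g)/4-3b-2\Xi .$$

Since $\psi$ is odd, this gives $\Phi(\theta^*)\le3b+2\Xi$. It also gives $\Phi(\hat\theta)\ge\mathsf h^2(p_{\hat\theta},g)/4-3b-2\Xi$. Thus $\mathsf h^2(p_{\hat\theta},g)\le24b+16\Xi$, and Lemma A.3 applies.

**(ii)** At the cross-entropy minimizer, $P_nZ\le0$. By (6) and $|Z|\le4LH$,

$$0\ge\mathcal E/4-b-2\Xi-4LHb .$$

Take expectations and use Lemma A.3.

**(iii)** Use binary tokens as in Appendix B, with $\Theta=[-L,L]$ and $\theta^*=-L$. There are two prompts.

- The rare prompt has probability $2/(LH)$ and score $\theta$. On it, the teacher emits only $+1$.
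- The common prompt has score $\theta/(L\sqrt H)$. On it, the teacher equals $g$.

Then $R_{\rm T}\le4/(LH)$. At $\theta=0$, the population cross-entropy has derivative at most

$$
\frac{\sqrt H}{L}\tanh\frac1{\sqrt H}-\frac2{LH}\cdot H\le-\frac1L .
$$

By convexity and the law of large numbers, the empirical minimizer is positive with probability at least $1/2$ for all large $n$.

On that event, the student's token mean on the common prompt differs from that of $g$ by at least $\tanh(H^{-1/2})\ge1/(2\sqrt H)$. The Hellinger affinity is then at most $1-1/(32H)$ per token, and at most $e^{-1/32}$ per response. The common prompt has probability at least $1/2$, so $R_{\rm S}\ge(1-e^{-1/32})/2$. ∎

### C.2 Proof of Corollary 6.2

Part (i) follows from Theorem 4.1. For (ii) and (iii), we add variance to the deterministic teachers $q$ of Theorem 5.1 and Proposition 6.1(iii). Let $c_0$ be a common lower bound on the student's risk in those two results, and put $\nu=c_0/8$.

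Append to every prompt a uniform tag from a set of size $N$. The features ignore the tag. Independently for each tagged prompt $x$, define $q_W(\cdot|x)$ as follows. With probability $1-\nu$, it equals $q(\cdot|x)$. With probability $\nu$, it is the point mass at a response drawn from $q(\cdot|x)$.

On unseen tagged prompts, the posterior mean teacher is $q$. Hence

$${\rm Bias}\le\mathsf h^2(q,g)+2n/N .$$

Enlarging $H_0$ if necessary, $R_{\rm T}\le\mathsf h^2(q,g)+2\nu\le c_0/2$.

In both constructions, the true score lies in $[-1,1]$ with probability at least $1/2$. On such prompts, every response has probability at most $0.89^H\le1/4$ under $g$. A point mass is then at squared Hellinger distance at least $1$ from $g$. So $R_{\rm T}\ge\nu/2$.

Conditional on all tags being distinct, the training set has the same law as under $q$. The student's risk therefore differs from its risk under $q$ by at most $2n^2/N$.

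For (ii), take $N=2^d$. An algorithm that knows $q$ can generate tagged samples itself, so Theorem 5.1 applies to the student. For (iii), take $N$ sufficiently large in terms of $n$, $L$ and $H$. In both cases $R_{\rm S}>c_0/2\ge R_{\rm T}\ge\nu/2$, and the bias share has the stated order. ∎
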